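\documentclass[12pt]{article}
\usepackage[a4paper, margin=1.3in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{myth}{Theorem}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\hfill$\Box$\par\medskip}

\begin{document}

\title{A short proof of proportional resource allocation in dynamic $n$-player Blotto games with concave contest success functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a dynamic Blotto game, $n$ players spend their budgets on a sequence of battles, and each maximizes her expected total prize. The chance of winning a battle is proportional to spending raised to a power $\alpha$. A preprint of Anbarci, Cingiz, and Ismail states that spending in proportion to the prizes is a subgame perfect equilibrium. For $0<\alpha\leq 1$, I prove this with one application of Jensen's inequality. The proof covers all prizes, all budgets, and unanticipated budget shocks. The preprint's statement for all $\alpha>0$ is false: with fixed budgets, at least two of them positive, and at least three battles, it fails for every $\alpha>1$. It can also fail when shocks are anticipated.
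\end{abstract}

\section{Introduction}

A candidate in a series of primaries must decide how much to spend now and how much to save. Blotto games, which go back to Borel (1921), model decisions of this kind. An obvious rule is to give each battle a share of the remaining budget equal to its share of the remaining prizes.

Anbarci, Cingiz, and Ismail (2022), henceforth ACI, study this rule when $n$ players maximize their expected total prizes and winning probabilities are proportional to the $\alpha$th power of spending. Their Theorem~1 says that the rule is a subgame perfect equilibrium for $\alpha=1$ and fixed budgets. Their Theorem~2 asserts the same for every $\alpha>0$ and with exogenous budget shocks.

In this paper, I give a single short argument for $0<\alpha\leq 1$. The idea is to measure spending per unit of prize. In these units, proportional opponents spend the same amount in every battle, whatever has happened before. A player therefore faces the same concave winning probability throughout, and by Jensen's inequality she cannot gain by varying her own rate of spending. The inequality holds on each play of the game separately, so it rules out all history-dependent deviations at once. No derivatives, backward induction, one-shot deviation principle, or results on static Blotto games are needed.

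This proves ACI's Theorem~1 in full, and their Theorem~2 for $0<\alpha\leq 1$ with shocks treated as unanticipated, as they are in ACI's argument (Theorems~\ref{thm:main} and~\ref{thm:shocks} below). I do not prove their Theorem~2 as printed, because it is false. With fixed budgets and at least three battles, the rule fails for every $\alpha>1$ unless at most one player has any resources (Theorem~\ref{thm:sharp}). An example shows that it can fail even for $\alpha=1$ if players anticipate the shocks.

\section{Relevant Literature}

The proportional rule comes from static Blotto games. For $\alpha=1$, Friedman (1958) showed that it is an equilibrium with two players, and Duffy and Matros (2015) did so with $n$ players. Robson (2005) studies two-player multi-item contests with more general success functions. It is familiar that large exponents can destroy pure equilibria in static contests; for Blotto games, see Xu and Zhou (2018).

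For sequential play, Klumpp, Konrad, and Solomon (2019) obtain an even split of resources when two players compete for a majority of identical battles. Li and Zheng (2021) study the even split in a more general setting. The majority objective is not additive across battles, and my argument does not apply to it.

The closest work is that of ACI, to whom the model and the equilibrium are due. For $\alpha=1$, they invoke the one-shot deviation principle and factor the loss from a deviation as a rational function. For general $\alpha$, they check that proportional spending equalizes marginal gains across battles. This is only a first-order condition. For $\alpha\leq 1$ it can be made into a proof by adding concavity and treating exhausted budgets separately, since the derivatives need not exist there. The proof below shows that concavity alone suffices, so that both computations can be dropped.

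A later journal version (Anbarci, Cingiz, and Ismail, 2023) adds a uniqueness result for two players. I have seen only its abstract, which does not mention shocks. All comparisons and corrections here refer to the July 2022 preprint, and the journal version may have different hypotheses and proofs.

Averaging against an opponent who spreads her effort evenly is not a new idea. Klumpp and Polborn (2006) establish uniform allocation in simultaneous contests over identical battlefields. Kuang and Lu (2026, Lemma~1), following Fan, Kuang, and Lu (2026), derive it by averaging pairs of efforts. The weighted form of Jensen's inequality that I use is also standard; it is the step behind the log-sum inequality (Cover and Thomas, 2006, Section~2.7). The contribution here is to observe that this step, applied play by play, is the entire proof for the dynamic game.

\section{Model}

There are $n\geq 2$ players and $m$ battles, fought in the order $t=1,\ldots,m$. Battle $t$ has prize $x^t>0$, and $X^t=x^t+\cdots+x^m$ is the value still at stake when it begins, with $X^{m+1}=0$. Player $i$ starts with budget $W_i\geq 0$.

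In battle $t$ the players simultaneously choose amounts $w_i^t\geq 0$ out of their remaining budgets. If the vector of amounts is $w$, the prize goes to player $i$ with probability
\begin{equation}\label{eq:csf}
p_i(w)=\begin{cases}
\dfrac{w_i^{\alpha}}{\sum_j w_j^{\alpha}} & \text{if } w\neq 0,\\[2ex]
1/n & \text{if } w=0,
\end{cases}
\end{equation}
where $\alpha>0$. This is the family of contest success functions axiomatized by Skaperdas (1996). ACI write $\beta w_i^\alpha$ with $\beta>0$, but $\beta$ cancels. Note that $p_i(\lambda w)=p_i(w)$ for all $\lambda>0$.

A history $h$ lists the amounts spent and the winners so far, and it is publicly observed. Let $B_i(h)$ be $W_i$ less what player $i$ has spent in $h$. A pure strategy for player $i$ selects an amount in $[0,B_i(h)]$ at every nonterminal history $h$. For a strategy profile $\tau$, let $v_i(\tau|h)$ be the expected sum of the prizes that $i$ wins after $h$. Prizes already won only add a constant to her payoff, and unspent resources have no value.

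\medskip
\noindent\textbf{Subgame perfect equilibrium:} The profile $\tau$ is subgame perfect if $v_i(\tau|h)\geq v_i(\tau_i',\tau_{-i}|h)$ for all nonterminal histories $h$, players $i$, and strategies $\tau_i'$.

\medskip
\noindent\textbf{Proportional strategy profile:} At a history $h$ that precedes battle $t$, the proportional profile $\sigma$ prescribes
\begin{equation}\label{eq:prop}
\sigma_i(h)=B_i(h)\,\frac{x^t}{X^t}.
\end{equation}

ACI also assume that each prize is smaller than the sum of the others, which forces $m\geq 3$. Theorems~\ref{thm:main} and~\ref{thm:shocks} do not need this assumption, and both examples below satisfy it.

\section{Dynamic Blotto games with concave contest success functions}

The only tool is the finite form of Jensen's inequality. If $g$ is concave on $[0,\infty)$, then $\sum_s\lambda_s g(y_s)\leq g(\sum_s\lambda_s y_s)$ for all points $y_s\geq 0$ and all weights $\lambda_s\geq 0$ that sum to one. Continuity of $g$ is not required.

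\begin{myth}[Proportional equilibrium: fixed budgets]\label{thm:main}
Let $0<\alpha\leq 1$. For any number of players and any prizes and budgets, the proportional profile $\sigma$ is a subgame perfect equilibrium.
\end{myth}

\begin{proof}
Fix a player $i$ and a history $h$ preceding battle $t$, and put $b_j=B_j(h)/X^t$ for each $j$. A player $j$ who follows $\sigma$ from $h$ spends $b_jx^s$ in every battle $s\geq t$, whatever else happens: holding $b_jX^s$, she spends $b_jx^s$ and keeps $b_jX^{s+1}$.

Suppose that the opponents of $i$ follow $\sigma$ and that $i$ spends $w_i^s$ in battle $s$. Dividing all amounts by $x^s$ shows that she wins this battle with probability $g(w_i^s/x^s)$, where
\[
g(y)=p_i(y,b_{-i}).
\]
The function $g$ is nondecreasing and concave on $[0,\infty)$. Indeed, if $c=\sum_{j\neq i}b_j^\alpha$ is positive, $g$ is the composition of the increasing concave maps $y\mapsto y^\alpha$ and $u\mapsto u/(u+c)$. If $c=0$, it equals $1/n$ at zero and $1$ elsewhere.

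Whatever strategy $i$ uses, every play satisfies $\sum_{s\geq t}w_i^s\leq b_iX^t$. Jensen's inequality with weights $x^s/X^t$ therefore gives, on every play,
\begin{equation}\label{eq:jensen}
\sum_{s\geq t}x^s\,g\Bigl(\frac{w_i^s}{x^s}\Bigr)
\;\leq\; X^t\,g\Bigl(\frac{\sum_{s\geq t}w_i^s}{X^t}\Bigr)
\;\leq\; X^t g(b_i).
\end{equation}
The $s$th term on the left is her expected prize from battle $s$ given the history before it, so her payoff is the expectation of the left side. It is thus at most $X^tg(b_i)$, and $\sigma_i$, which spends $w_i^s=b_ix^s$, attains this bound.
\end{proof}

The case $\alpha=1$ is ACI's Theorem~1.

\section{Dynamic Blotto games with budget shocks and larger exponents}

ACI's Theorem~2 goes beyond Theorem~\ref{thm:main} in two ways: it allows budget shocks, and it allows $\alpha>1$. This section takes them in turn.

\medskip
\noindent\textbf{Changes in the model:} Before battle $t$, each player $i$ receives a publicly announced shock $z_i^t\in\mathbb{R}$, which becomes part of the history. At a history $h$ preceding battle $t$, her budget is
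\[
\hat B_i(h)=\max\Bigl\{W_i+\sum_{s\leq t}z_i^s-\sum_{s<t}w_i^s,\;0\Bigr\}.
\]
Strategies and the proportional profile are defined with $\hat B_i$ in place of $B_i$.

Payoffs at $h$ now depend on what the players expect of later shocks. ACI specify no such beliefs. Their proof treats each update of the budgets as the start of a new contest, and evaluates that contest at the current budgets. I call the shocks \emph{unanticipated} when payoffs are evaluated in this way. Formally, at every history $h$, the payoff $v_i(\cdot|h)$ in the definition of subgame perfection is computed with all shocks not yet announced set to zero.

\begin{myth}[Proportional equilibrium: unanticipated shocks]\label{thm:shocks}
Let $0<\alpha\leq 1$. For any number of players, any prizes and budgets, and any unanticipated shocks, the proportional profile is a subgame perfect equilibrium.
\end{myth}

\begin{proof}
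The payoffs at $h$ are those of the contest over the remaining battles with fixed budgets $\hat B_j(h)$, and $\sigma$ induces the proportional profile in that contest. Apply Theorem~\ref{thm:main}.
\end{proof}

The conclusion can fail if players take future shocks into account, even when the shocks have mean zero.

\medskip
\noindent\textbf{Example 1 (anticipated shocks):} Let $n=2$, $\alpha=1$, $m=3$, $x^1=x^2=x^3=1$, and $W_1=W_2=3$. The only shock comes before battle~3 and adds the same amount $Z$ to both budgets. The distribution of $Z$ is known and has finite support in $(-1,\infty)$. Under $\sigma$, each player spends $1$, $1$, and $1+Z$. If player~1 moves a small amount $d$, of either sign, from battle~3 to battle~2, her payoff is
\[
\varphi(d)=\frac12+\frac{1+d}{2+d}+\mathbb{E}\,\frac{1+Z-d}{2+2Z-d},
\qquad\text{so}\qquad
\varphi'(0)=\frac14\Bigl(1-\mathbb{E}\,\frac{1}{1+Z}\Bigr).
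\]
This derivative is nonzero if $Z$ is a nonzero constant. By the strict convexity of $1/(1+z)$, it is also nonzero if $Z$ is nonconstant with mean zero. In both cases player~1 has a profitable deviation.

\medskip
The restriction on $\alpha$ is needed even when there are no shocks.

\medskip
\noindent\textbf{Example 2 (a larger exponent):} Let $n=2$, $\alpha=2$, $m=3$, $x^1=x^2=x^3=1$, $W_1=3$, and $W_2=9$. Under $\sigma$, player~1 spends $1$ against $3$ in each battle and expects $3/10$ in total. By spending everything on the first battle she expects $1/2$. Hence $\sigma$ is not even a Nash equilibrium, contrary to ACI's Theorem~2.

\medskip
The same deviation shows that Theorem~\ref{thm:main} covers every nontrivial fixed-budget case in which ACI's statement is true.

\begin{myth}[Characterization: fixed budgets]\label{thm:sharp}
Let $\alpha>0$ and $m\geq 3$, and suppose that there are no shocks. The proportional profile is a subgame perfect equilibrium if and only if $\alpha\leq 1$ or at most one player has a positive initial budget.
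\end{myth}

\begin{proof}
If $\alpha\leq 1$, Theorem~\ref{thm:main} applies. If at most one initial budget is positive, then at any history a player with resources wins all the remaining battles under $\sigma$, and a player without resources has no choice to make.

Conversely, let $\alpha>1$ and, relabelling if necessary, $W_1,W_2>0$. Put $X=X^{m-1}$ and $k=X/x^{m-1}>1$, and take $0<\varepsilon\leq W_1/X$. Since $m\geq 3$, there is a history preceding battle $m-1$ at which player~1 holds $\varepsilon X$, player~2 holds $W_2$, and the others hold nothing: let the excess be spent in battle~1. At this history, player~1 faces $g(y)=y^\alpha/(y^\alpha+c)$ with $c=(W_2/X)^\alpha>0$. Following $\sigma$ gives her $Xg(\varepsilon)>0$, while spending everything on battle $m-1$ gives her $(X/k)\,g(k\varepsilon)$. The ratio of the second payoff to the first is
\[
k^{\alpha-1}\,\frac{\varepsilon^\alpha+c}{(k\varepsilon)^\alpha+c},
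\]
which tends to $k^{\alpha-1}>1$ as $\varepsilon\to 0$. The deviation is therefore profitable for small $\varepsilon$.
\end{proof}

\section{Discussion and concluding remarks}

For $0<\alpha\leq 1$, with fixed budgets or unanticipated shocks, the subgame perfection of proportional allocation comes down to inequality~(\ref{eq:jensen}). The order of the battles and the information revealed between them play no role, because proportional opponents do not react to what a deviator does.

The proof uses three properties of~(\ref{eq:csf}): each $p_i$ is unchanged by a common rescaling of all amounts, is nondecreasing in $w_i$, and is concave in $w_i$. Theorems~\ref{thm:main} and~\ref{thm:shocks} therefore hold for any contest success function with these properties that is the same in all battles, even if it treats the players asymmetrically.

For applications to sequential elections, the results show that rewarding candidates for every delegate is not by itself enough to make proportional spending an equilibrium. When $\alpha>1$, a candidate who is far enough behind in funds prefers to concentrate what she has left. A candidate who expects a late donation may prefer to spend early.

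\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}

\item Anbarci, N., K. Cingiz, and M. S. Ismail (2022). Proportional resource allocation in dynamic $n$-player Blotto games. arXiv:2010.05087, version of July 2022.

\item Anbarci, N., K. Cingiz, and M. S. Ismail (2023). Proportional resource allocation in dynamic $n$-player Blotto games. \emph{Mathematical Social Sciences} 125, 94--100.

\item Borel, E. (1921). La th\'eorie du jeu et les \'equations int\'egrales \`a noyau sym\'etrique. \emph{Comptes rendus de l'Acad\'emie des Sciences} 173, 1304--1308.

\item Cover, T. M. and J. A. Thomas (2006). \emph{Elements of Information Theory} (2nd ed.). Wiley.

\item Duffy, J. and A. Matros (2015). Stochastic asymmetric Blotto games: Some new results. \emph{Economics Letters} 134, 4--8.

\item Fan, S., Z. Kuang, and J. Lu (2026). Generalized multidimensional contests with asymmetric players: Equilibrium and optimal prize design. arXiv:2602.21564.

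\item Friedman, L. (1958). Game-theory models in the allocation of advertising expenditures. \emph{Operations Research} 6, 699--709.

\item Klumpp, T., K. A. Konrad, and A. Solomon (2019). The dynamics of majoritarian Blotto games. \emph{Games and Economic Behavior} 117, 402--419.

\item Klumpp, T. and M. K. Polborn (2006). Primaries and the New Hampshire effect. \emph{Journal of Public Economics} 90, 1073--1114.

\item Kuang, Z. and J. Lu (2026). Equilibrium architecture in multi-battle contests with count-dependent prizes. arXiv:2609.02031.

\item Li, X. and J. Zheng (2021). Even-split strategy in sequential Colonel Blotto games. Working paper.

\item Robson, A. R. W. (2005). Multi-item contests. Australian National University, Working Papers in Economics and Econometrics No.~446.

\item Skaperdas, S. (1996). Contest success functions. \emph{Economic Theory} 7, 283--290.

\item Xu, J. and J. Zhou (2018). Discriminatory power and pure strategy Nash equilibrium in the lottery Blotto game. \emph{Operations Research Letters} 46, 424--429.

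\end{list}

\end{document}
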